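# Exact and Nearly Exact Normality for the Robbins-Monro Process

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

Suppose that to each real $x$ there corresponds a distribution $G(\cdot;x)$, Borel in $x$, with finite mean $\mu(x)$. The Robbins-Monro process [11] with gain $a>0$ is defined by
$$X_{n+1}=X_n-\frac an\,Y_n, \tag{1.1}$$
where $Y_n$ is drawn from $G(\cdot;X_n)$. We call $\mu$ the regression function and the law of $Y-\mu(x)$ the error distribution at $x$; its variance is $\sigma^2(x)$. The process seeks a root of $\mu$, which we place at $0$. Under familiar conditions $\sqrt n\,X_{n+1}$ is asymptotically normal ([3], [4]).

Woodroofe [12] bounded the error of this approximation. His bound charges separately for the nonlinearity of $\mu$ and for the dependence of the error distribution on $x$, and he showed by example that this dependence can alter the rate of large deviations. We ask whether the two effects can cancel: *for a given regression function, how nearly normal can the process be?*

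Fix $\alpha>0$ and let $\nu_n=N(0,\alpha/n)$. Let $\rho_n$ be the law of $X_{n+1}$, and let $\delta_n=\|\rho_n-\nu_n\|$, in total variation norm. The starting point is in general forgotten only at a polynomial rate. We therefore also consider $\Delta_N$, the value of $\sup_{n\ge N}\delta_n$ when the process is started at time $N+1$ with $\rho_N=\nu_N$. Every process with the same $G$ and $a$ satisfies
$$\Delta_N\le 2\sup_{n\ge N}\delta_n, \tag{1.2}$$
so lower bounds for $\Delta_N$ apply to all initial distributions. We call $G$ *admissible* if, for some constants $\gamma_1,\gamma_2$ and $h>0$,
$$\mu(0)=0,\qquad \gamma_1\le \mu(x)/x\le\gamma_2\quad(x\ne0),\qquad a\gamma_1>\tfrac12, \tag{1.3}$$
$$\sup_x\int e^{h|y-\mu(x)|}\,G(dy;x)<\infty. \tag{1.4}$$

Our results are the following.

1. The cancellation can be complete. There is a process with $X_1=0$ and $\mu(x)=x+\frac15\sin^3(x/2)$ for which $\sqrt n\,X_{n+1}$ is exactly standard normal for every $n$. Assuming only measurability, we characterize all $G$ with $\Delta_N=0$. Apart from a null set, their regression functions are odd and entire (Section 3).
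2. A function $\mu$ satisfying (1.3) is the regression function of an admissible $G$ with exponentially small $\Delta_N$ if and only if it agrees almost everywhere near $0$ with an odd analytic function (Section 4).
3. If such a $\mu$ differs from an odd polynomial by $O(|x|^{s+1})$ at $0$, then some admissible $G$ gives $\Delta_N=O(N^{-s/2})$. When $a\mu'(0)>(s+1)/2$, it gives $\delta_n=O(n^{-s/2})$ from every starting point. No admissible $G$ does better if the remainder has a leading term, homogeneous of degree $s+1$, which is not an odd polynomial (Section 5).

Recent work on the normal approximation includes local limit theorems [8] and Wasserstein bounds [6], [14]. The bounds of [6] contain a term $n^{-s/2}$, $s\le1$, when $\mu$ is linear up to $O(|x|^{s+1})$. In [14] the order $n^{-1/2}$ is obtained when $a\mu'(0)>1$, and examples show that it cannot be improved in general. Here all orders occur, and the lower bounds hold for every admissible choice of errors. For sums of independent variables, converses to the Berry-Esseen theorem go back to Ibragimov [7].

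Non-Gaussian martingales with Gaussian marginals are known as fake Brownian motions ([5], [1]). In those constructions the transition law may be chosen afresh at each time. In (1.1) a single family $G$ must serve for every $n$, and this is the source of the rigidity found below.

## Section 2. Preliminaries

Replacing $X_n$ by $X_n/\sqrt\alpha$ and $Y_n$ by $aY_n/\sqrt\alpha$, we take $a=\alpha=1$ from now on. This multiplies $\gamma_1$, $\gamma_2$ and $\mu'(0)$ by $a$. The letters $C$ and $c$ denote positive constants which may change from line to line, and $Z$ is a standard normal variable, with density $\phi$.

Let $K(\cdot;x)$ be the law of $W=x-Y$ when $Y$ has law $G(\cdot;x)$. Its mean is $b(x)=x-\mu(x)$. The transition kernel $T_n$ from $X_{n+1}$ to $X_{n+2}$ sends $x$ to $(nx+W)/(n+1)$. Since kernels contract total variation,
$$\|\nu_NT_N-\nu_{N+1}\|\le\Delta_N\le\sum_{n\ge N}\|\nu_nT_n-\nu_{n+1}\|. \tag{2.1}$$
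All these quantities vanish for the *linear normal family* $G(\cdot;x)=N(x,1)$, for which $K=N(0,1)$. In general put
$$M(t,x)=e^{-t^2/2}\int e^{tw}K(dw;x),\qquad F(x,z)=M\Big(\frac{x+z}2,\,x\Big)-1,$$
allowing the value $+\infty$. Thus $M(t,x)=1+F(x,2t-x)$. Completing a square gives
$$e^{-(n+1)t^2/2}\int e^{(n+1)tx}\,(\nu_nT_n)(dx)=\int M(t,t+y)\,\nu_n(dy). \tag{2.2}$$
The left side becomes $1$ when $\nu_nT_n$ is replaced by $\nu_{n+1}$.

Our first lemma is a form of the theorem on bounded moments (cf. [10]).

**Lemma 2.1.** *Let $f$ be $\nu_m$-integrable for some $m$, and suppose that $\int f\,d\nu_n=O(e^{-nr^2/2})$, where $r>0$. Then $f(y)+f(-y)=0$ for almost every $y\in(-r,r)$.*

*Proof.* Map the measure $f(y)e^{-my^2/2}dy$ to $[0,1]$ by $y\mapsto e^{-y^2/2}$. The image is a finite signed measure whose $k$th moment is $O(q^k)$, where $q=e^{-r^2/2}$. Its Stieltjes transform therefore continues holomorphically to $|z|>q$. By the inversion formula the measure vanishes on $(q,1]$. ∎

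We also need an elementary fact from [3]. If nonnegative numbers satisfy $m_{n+1}\le(1-A/n)m_n+Cn^{-q-1}$ for $n\ge n_0$, with $A>q>0$, then
$$n^qm_n\le C'(1+N^qm_N),\qquad n\ge N\ge n_0. \tag{2.3}$$

**Lemma 2.2.** *Let $G$ be admissible and $p>0$. If $X_1$ has moments of all orders, then $\int|x|^p\,d\rho_n\le Cn^{-p/2}$. If instead $\rho_N=\nu_N$, the same bound holds for $n\ge N$, with $C$ independent of $N$.*

*Proof.* It suffices to treat even $p$, by induction. Let $m_n=\int x^p\,d\rho_n$. The binomial theorem, (1.3) and (1.4) give
$$m_{n+1}\le\Big(1-\frac{p\gamma_1}{n}+\frac C{n^2}\Big)m_n+C\sum_{i=2}^pn^{-i}\int|x|^{p-i}\,d\rho_n.$$
The sum is $O(n^{-p/2-1})$ by the induction hypothesis. Since $p\gamma_1>p/2$, (2.3) applies. ∎

## Section 3. Exact Normality

Conditions (1.3) and (1.4) are not assumed in this section. We call $G$ *exact* if $\nu_nT_n=\nu_{n+1}$ for all $n\ge1$.

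**Theorem 3.1.** *The following are equivalent: (i) $\Delta_N=0$ for some $N$; (ii) $G$ is exact; (iii) for every real $t$,*
$$M(t,x)+M(t,2t-x)=2 \tag{3.1}$$
*for almost every $x$.*

*Proof.* Under (i), the right side of (2.2) equals $1$ for $n\ge N$. Lemma 2.1, with $f(y)=M(t,t+y)-1$ and arbitrary $r$, gives (iii). Under (iii), the right side of (2.2) equals $1$ for every $n\ge1$ and every $t$, by the symmetry of $\nu_n$. This gives (ii), which implies (i). ∎

By (1.2), condition (i) holds whenever some process has $\sqrt n\,X_{n+1}$ standard normal for all large $n$. Identity (3.1) says that $F$ is antisymmetric. The next two theorems show how restrictive this is.

**Theorem 3.2.** *Let $G$ be exact. After a change of $G(\cdot;x)$ on a null set of $x$, the following hold.*

*(a) $M$ is an entire function of $(t,x)$. The function $b$ is odd and entire, and*
$$|b(x+iy)|\le C\exp\big(\tfrac12y^2+C|y|\big). \tag{3.2}$$

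*(b) For real $x$,*
$$\tfrac12\big[\sigma^2(x)+\sigma^2(-x)\big]=1-b(x)^2-2b'(x). \tag{3.3}$$
*Moreover, $|\mu(x)-x|\le1$, and $\mu(x)/x\ge\frac12$ for $x\neq0$.*

*(c) If $\sigma^2(x)$ is constant, then $\mu(x)=x$. If the error distributions are all equal, or all normal, then $G$ is the linear normal family.*

**Theorem 3.3.** *Let $f$ be odd, entire, and real on the real axis, with $|f(x+iy)|\le Ce^{\theta y^2/2}$ for some $\theta<1$. Then $x-\varepsilon f(x)$ is the regression function of an exact family for all sufficiently small $|\varepsilon|$.*

Thus the constant $\frac12$ in (3.2) is the critical one.

*Proof of Theorem 3.2.* By Fubini's theorem, $F(x,z)=-F(z,x)$ almost everywhere. Since $F\ge-1$, it follows that $|F|\le1$ almost everywhere. For almost every $x$, then, $M(t,x)\le2$ for almost all $t$, and hence for all real $t$ by Fatou's lemma. For such $x$, the function $M(\cdot,x)$ is entire and $|M(t+i\tau,x)|\le2e^{\tau^2/2}$, so that
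$$|F(x,z+iy)|\le3e^{y^2/8},\qquad z,y\in\mathbb R. \tag{3.4}$$

We use antisymmetry to transfer this analyticity to the first variable. Choose $\chi$ whose Fourier transform is smooth, is supported in $[-1,1]$, and has integer translates summing to one. Two integrations by parts show that $\int|\chi(v+iy)|\,dv\le Ce^{2|y|}$. For integers $j,k$ put $\chi_k(v)=e^{ikv}\chi(v)$ and
$$F_{jk}(x,z)=\iint F(u,v)\,\chi_j(x-u)\,\chi_k(z-v)\,du\,dv.$$
Moving the $v$-integration to the line $\operatorname{Im}v=-4k$ and using (3.4), we get $\|F_{jk}\|_\infty\le Ce^{-2k^2+8|k|}$. Since $F_{jk}(x,z)=-F_{kj}(z,x)$, in fact
$$\|F_{jk}\|_\infty\le Ce^{-2m^2+8m},\qquad m=\max(|j|,|k|).$$
The spectrum of $F_{jk}$ lies in $[-m-1,m+1]^2$. Hence $F_{jk}$ is entire and is bounded by $\|F_{jk}\|_\infty e^{(m+1)\eta}$, where $\eta=|\operatorname{Im}x|+|\operatorname{Im}z|$. Therefore $\tilde F=\sum F_{jk}$ is entire, and
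$$|\tilde F(x,z)|\le C\exp\big(\tfrac18\eta^2+C\eta\big). \tag{3.5}$$

The series also converges to $F$ as a tempered distribution, so $\tilde F=F$ almost everywhere. By continuity in $z$, we have $\tilde F(x,\cdot)=F(x,\cdot)$ for almost every $x$. For the remaining $x$, the continuity theorem shows that $e^{t^2/2}[1+\tilde F(x,2t-x)]$ is still a moment generating function, and we use it to redefine $K(\cdot;x)$. Now $M$ is entire and (3.1) holds identically. Since $b(x)=2\partial_2F(x,-x)$, (3.5) and Cauchy's estimate give (3.2).

Next, substitute
$$M(t,x)=1+b(x)t+\tfrac12\big[\sigma^2(x)+b(x)^2-1\big]t^2+\cdots$$
in (3.1). The coefficient of $t$ shows that $b$ is odd, and that of $t^2$ gives (3.3). In particular $2b'\le1-b^2$. If $b$ took a value below $-1$, it would reach $-\infty$ at a finite point; so $|b|\le1$, by oddness. Comparison with the equation $2b'=1-b^2$ gives $b(x)\le\tanh(x/2)\le x/2$ for $x>0$. This proves (a) and (b).

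If $\sigma^2$ is constant, (3.3) gives $b(x)=k\tanh(kx/2)$ with $k^2=1-\sigma^2$. This is entire only if $k=0$. If the error distributions are all equal, it follows that $M$ does not depend on $x$, so $M=1$ by (3.1). If they are all normal, then
$$M(t,x)=\exp\{tb(x)+\tfrac12t^2[\sigma^2(x)-1]\}$$
for all complex $t$ and $x$. Thus $M$ omits the value $0$, and by (3.1) it also omits $2$. Picard's theorem gives $M(t,x)=M(0,x)=1$. ∎

*Proof of Theorem 3.3.* Let $D(t,x)=f(x-t)\sin t$ and $g(w,x)=E\,D(w+iZ,x)$. For real $w$ and $x$ the function $g$ is real, and it is bounded because $\theta<1$. Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is rotation invariant, so the mean value property gives
$$\int e^{tw-t^2/2}g(w,x)\phi(w)\,dw=E\,D(t+Z'+iZ,x)=D(t,x).$$
Since $D(0,x)=0$, the function $\phi(w)[1+\varepsilon g(w,x)]$ is a probability density for small $|\varepsilon|$. Take it as the density of $K(\cdot;x)$. Then $M=1+\varepsilon D$ satisfies (3.1), and $b=\varepsilon f$. ∎

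Here are two explicit examples. First, let $K(\cdot;x)$ have density
$$\phi(w)\Big\{1+\tfrac1{10}\Big[e^2\sin\tfrac x2\,\sin(2w-x)-e^{1/2}\sin x\,\sin\big(w-\tfrac x2\big)\Big]\Big\},$$
which is positive because $e^2+e^{1/2}<10$. Then
$$F(x,z)=\tfrac1{10}\big[\sin\tfrac x2\,\sin z-\sin x\,\sin\tfrac z2\big].$$
This vanishes at $z=-x$, so the total mass is one, and it is antisymmetric, so the family is exact. Differentiation gives $\mu(x)=x+\frac15\sin^3(x/2)$. Since $K(\cdot;0)=N(0,1)$, the process with $X_1=0$ has $\rho_n=\nu_n$ for every $n\ge1$. In particular, its large deviation probabilities are exactly those of the linearized process.

Second, let $0<\kappa<1$ and
$$\omega(x)=e^{-\kappa x^2/8}. \tag{3.6}$$
With probability $\omega(x)$ draw $W$ from $N(\kappa x/2,1-\kappa)$, and otherwise from $N(0,1)$. Then $F(x,z)=\omega(z)-\omega(x)$. This mixture of two linear normal experiments is therefore exact, with $\mu(x)=x-\frac12\kappa x\,\omega(x)$.

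## Section 4. Exponential Accuracy

Exactness constrains $\mu$ on the whole line. If an exponentially small error is tolerated, only a local constraint remains.

**Theorem 4.1.** *Let $\mu$ be Borel and satisfy (1.3). There is an admissible $G$ with regression function $\mu$ and $\Delta_N=O(e^{-cN})$ for some $c>0$ if and only if $\mu$ agrees almost everywhere near $0$ with an odd analytic function. Moreover, an admissible $G$ with $\Delta_N=O(e^{-cN})$ for every $c>0$ is exact.*

*Proof of necessity and of the last assertion.* By (1.3) and (1.4), $|M(t,x)|\le Ce^{C|x|}$ for real $x$ and complex $|t|\le h$. For real $|t|\le h/2$, use (2.1), the Schwarz inequality, and (2.2) at both $t$ and $2t$ to obtain
$$\Big|\int M(t,t+y)\,\nu_n(dy)-1\Big|^2\le\Delta_n\,e^{-(n+1)t^2}\int e^{2(n+1)tx}\,(\nu_nT_n+\nu_{n+1})(dx)\le C\Delta_ne^{nt^2}.$$
If $\Delta_n=O(e^{-cn})$, Lemma 2.1 now gives (3.1) for almost every $x$ with $t^2+(x-t)^2<c$. If $c$ is arbitrary, (2.2) shows that the moment generating functions of $\nu_nT_n$ and $\nu_{n+1}$ agree near zero, so $G$ is exact.

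For a fixed $c$, take $0<r<\min(h/2,\sqrt c)$. Then $F$ is antisymmetric almost everywhere on $[-r,r]^2$. For $x\in[-r,r]$, the functions $F(x,\cdot)$ are holomorphic and uniformly bounded on the disc $|z|\le2r$. We follow Bernstein's argument for separately analytic functions [2]. Let
$$c_{jk}=\int_0^\pi\!\!\int_0^\pi F(r\cos u,r\cos v)\cos ju\,\cos kv\,du\,dv.$$
The disc contains the ellipse $\{r(\zeta+\zeta^{-1})/2:|\zeta|=3\}$, so $|c_{jk}|\le C3^{-k}$. Since $c_{jk}=-c_{kj}$, we have $|c_{jk}|\le C3^{-(j+k)/2}$. The double Chebyshev series of $F$ therefore converges in a complex neighborhood of $[-r,r]^2$ to an antisymmetric holomorphic function $\tilde F$.

As before, $F(x,\cdot)=\tilde F(x,\cdot)$ on $[-r,r]$ for almost every $x\in[-r,r]$. Hence $b(x)=2\partial_2\tilde F(x,-x)$ almost everywhere, and $\tilde F(x,-x)=0$. Antisymmetry and the last identity give
$$\partial_2\tilde F(-x,x)=-\partial_1\tilde F(x,-x)=-\partial_2\tilde F(x,-x),$$
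so the analytic function which represents $b$ is odd.

*Proof of sufficiency.* The right side of (2.1) is unaffected by changes of $G$ on a null set. We may therefore suppose that $\mu$ itself is odd and analytic near $0$, with $\beta=\mu'(0)>\frac12$. We will build $F$ as a series of antisymmetric terms. Some terms produce the prescribed mean, and the others keep the resulting measure positive.

Choose $\kappa\in(0,1)$ with $1-\kappa^2/2<\beta$, and let $\omega$ be as in (3.6). For integers $l$ put $\pi_l=(1-\kappa)2^{-|l|}/6$, and define $\lambda>0$ by
$$2\lambda^2\sum_l l^2\pi_l=\beta-1+\kappa^2/2.$$
The function $g(x)=\kappa\omega(x)+\sum_l\pi_le^{\lambda lx}$ is even and analytic near $0$. It satisfies $g(0)=(1+\kappa)/2<1$ and $-2g''(0)=1-\beta=b'(0)$. Thus $b+2g'$ is odd, analytic, and $O(x^3)$. Using $\sinh\lambda x$ as a local coordinate, we can write
$$b(x)+2g'(x)=-2\lambda\sinh\lambda x\sum_{j\ge1}B_j(-\sinh^2\lambda x)^j,\qquad|B_j|\le C^j. \tag{4.1}$$
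Let $F_0(x,z)=\kappa[\omega(z)-\omega(x)]$ and, for $j\ge1$,
$$F_j(x,z)=2\pi_j(\cosh\lambda jz-\cosh\lambda jx)+B_j(\sinh\lambda x\,\sinh\lambda z)^j(\cosh\lambda z-\cosh\lambda x).$$
Each $F_j$ is antisymmetric and vanishes at $z=-x$. The sum $F=\sum_{j\ge0}F_j$ converges near $(0,0)$, and $2\partial_2F(x,-x)=b(x)$ by (4.1).

When $z=2t-x$, the functions $e^{t^2/2}\omega(z)$ and $e^{t^2/2}e^{\lambda lz}$ are the moment generating functions of the measures
$$\omega(x)N(\kappa x/2,1-\kappa)\qquad\text{and}\qquad e^{-\lambda lx}N(2\lambda l,1).$$
(The factor $e^{-\lambda lx}$ resembles the square root weighting used for reversible jump processes; cf. [13].) Hence, for every real $x$, there is a finite signed combination $H_j(\cdot;x)$ of normal laws with moment generating function $e^{t^2/2}F_j(x,2t-x)$. We have $\|H_0(\cdot;x)\|\le2$ and
$$\|H_j(\cdot;x)\|\le4\pi_je^{\lambda j|x|}+2|B_j|\,|\sinh\lambda x|^je^{\lambda(j+1)|x|},\qquad j\ge1.$$
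For all sufficiently small $r>0$, therefore,
$$\|H_j(\cdot;x)\|\le Ce^{Cj(1+|x|)}\quad(x\in\mathbb R),\qquad\|H_j(\cdot;x)\|\le C(3/4)^j\quad(|x|\le r). \tag{4.2}$$

For $|x|\le r$ define $K(\cdot;x)=N(0,1)+\sum_jH_j(\cdot;x)$. Collecting terms gives
$$K(\cdot;x)=\kappa\omega(x)N(\kappa x/2,1-\kappa)+\sum_lp_l(x)N(2\lambda l,1),\qquad p_l(x)=e^{-\lambda lx}q_l(x). \tag{4.3}$$
In the second term of $F_j$, the coefficient of $e^{\lambda lz}$ vanishes unless $|l|\le j+1$, and it is at most $(C|x|)^j$ in modulus for small complex $x$. Summing over $j\ge\max(1,|l|-1)$, we find that
$$q_l(x)=\pi_l+[1-g(x)]1_{\{l=0\}}+O(|x|2^{-|l|}),$$
uniformly in $l$. After decreasing $r$, we have $q_l(0)>0$ and
$$|q_l(x)/q_l(0)-1|\le\tfrac12,\qquad|p_l(x)|\le C(3/4)^{|l|},\qquad x\in\mathbb C,\ |x|\le2r. \tag{4.4}$$
Thus (4.3) is a positive measure, with an exponential moment bounded uniformly in $x\in[-r,r]$. Its mass is $1+F(x,-x)=1$ and its mean is $b(x)$. For $|x|>r$, use the error distribution at the nearer of the points $\pm r$. This defines an admissible $G$ with regression function $\mu$.

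It remains to estimate (2.1). Consider the image of $\nu_n(dx)H_j(dw;x)$ under $(x,w)\mapsto nx+w$. By the calculation which gave (2.2), its moment generating function is
$$e^{(n+1)t^2/2}\int F_j(t+y,t-y)\,\nu_n(dy)=0.$$
So the part of this image which comes from $|x|\le r$ is the negative of the part which comes from $|x|>r$. By (4.2), its norm is at most
$$C\min\Big\{(3/4)^j,\ \int_{|x|>r}e^{Cj(1+|x|)}\,\nu_n(dx)\Big\}.$$
Choose $\eta>0$ so that $C\eta(1+|x|)\le x^2/4$ for $|x|>r$. For $j\le\eta n$ the integral is then at most $Ce^{-nr^2/4}$. Since the kernel $K=N(0,1)$ is exact,
$$\|\nu_nT_n-\nu_{n+1}\|\le2\nu_n\{|x|>r\}+Cne^{-nr^2/4}+C(3/4)^{\eta n}. \tag{4.5}$$
The theorem follows from (2.1). ∎

Observe that every sufficiently small $r$ will serve, and that (4.5) does not depend on how $G$ is defined outside $[-r,r]$.

## Section 5. Polynomial Accuracy

We turn to regression functions of finite smoothness. A *test function* will mean a smooth function of compact support.

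**Theorem 5.1.** *Let $\mu$ be Borel and satisfy (1.3). Suppose that $\mu(x)=P(x)+O(|x|^{s+1})$ as $x\to0$, where $P$ is an odd polynomial and $s>0$. Then there is an admissible $G$ with regression function $\mu$ for which $\Delta_N=O(N^{-s/2})$. If $\beta=P'(0)>(s+1)/2$, then $G$ may be chosen so that also $\delta_n=O(n^{-s/2})$ whenever $X_1$ has moments of all orders.*

**Theorem 5.2.** *For every positive integer $J$ there is an integer $L$ with the following property. If $G$ is admissible and $\psi$ is a test function orthogonal to the odd polynomials of degree less than $L$, then*
$$\Big|\int\mu(u/\sqrt N)\,\psi(u)\,du\Big|\le C\big(N^{-1/2}\Delta_N+N^{-J/2}\big), \tag{5.1}$$
*with $C$ independent of $N$.*

Together these determine the best rate in the following case.

**Corollary 5.1.** *Let $\mu$ be Borel and satisfy (1.3), let $P$ be an odd polynomial, and let $s>0$. Suppose that*
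$$\mu(x)=P(x)+c_\pm|x|^{s+1}+o(|x|^{s+1})\qquad\text{as }x\to0\pm,$$
*where the function $c_\pm|x|^{s+1}$ is neither zero nor an odd monomial. Then some admissible $G$ with regression function $\mu$ has $\Delta_N=O(N^{-s/2})$, and every such $G$ has $\liminf N^{s/2}\Delta_N>0$. For every such $G$ and every initial distribution, $\limsup n^{s/2}\delta_n>0$.*

Indeed, take $J>s+1$, and choose $\psi$ as in Theorem 5.2 but not orthogonal to $c_\pm|u|^{s+1}$. The left side of (5.1) is then of exact order $N^{-(s+1)/2}$, and the assertion about $\delta_n$ follows from (1.2). For example, if $\mu(x)=\beta x+x^3|x|$ near $0$, the best order is $N^{-3/2}$. If $\mu''(0)$ exists and is not zero, it is $N^{-1/2}$.

To prove Theorem 5.1, let $\tilde\mu=P$ on $[-r,r]$, extended continuously with slope $\beta$. Let $\tilde K$ and $\tilde T_n$ be the kernels constructed for $\tilde\mu$ in Section 4. Write $\tilde K_d(\cdot;x)$ for the translate of $\tilde K(\cdot;x)$ by $d$, and $I(\cdot\mid\cdot)$ for relative entropy.

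**Lemma 5.1.** *(a) For all real $x,y,d,e$,*
$$I\big(\tilde K_d(\cdot;x)\mid\tilde K_e(\cdot;y)\big)\le C[(x-y)^2+(d-e)^2].$$

*(b) Let $\beta_1<\min_{|x|\le r}P'(x)$. For all large $n$, and all continuously differentiable $f$ with $|f'|\le1$, the function $\tilde T_nf$ has Lipschitz constant at most $1-\beta_1/n$.*

*Proof.* (a) Both laws are translates of mixtures (4.3). Their relative entropy is at most that of the weights plus the average relative entropy of corresponding components. The components have fixed variances, at least $1-\kappa$, and their means are uniformly Lipschitz in $x$. Their contribution therefore has the stated bound.

By (4.4) and Cauchy's estimate, the logarithms of the weights have uniformly bounded second derivatives on $[-r,r]$. Expand them about $x$. The linear terms cancel because the weights sum to one, leaving $O((x-y)^2)$. The weights are constant beyond $\pm r$, so this holds for all $x$ and $y$.

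(b) For $|x|>r$ the error distribution is locally constant, and $|(\tilde T_nf)'|\le1-\beta/(n+1)$ for large $n$. For $|x|<r$, let $k(w;x)$ be the density of $\tilde K(\cdot;x)$, and let $v(w;x)=-\partial_x\int_{-\infty}^wk$. Then $\int v\,dw=1-P'(x)$, while (4.3) and (4.4) give $|v|\le Ce^{-c|w|}$ and $k\ge c\phi(w)$. An integration by parts yields
$$(\tilde T_nf)'(x)=\frac1{n+1}\int f'\Big(\frac{nx+w}{n+1}\Big)\,[nk(w;x)+v(w;x)]\,dw.$$
The negative part of $nk+v$ has integral at most $\int(Ce^{-c|w|}-cn\phi(w))^+dw$, which tends to zero. Hence $|(\tilde T_nf)'(x)|\le1-[P'(x)-o(1)]/(n+1)$, uniformly in $|x|<r$. ∎

*Proof of Theorem 5.1.* Let $d(x)=\tilde\mu(x)-\mu(x)$, so that $|d(x)|\le C|x|^{s+1}$ for all $x$. Put $K(\cdot;x)=\tilde K_{d(x)}(\cdot;x)$. The corresponding $G$ is admissible and has regression function $\mu$.

Start the chains with kernels $T_n$ and $\tilde T_n$ from $\nu_N$. By the chain rule and Lemmas 5.1(a) and 2.2, the relative entropy of the first with respect to the second, over any finite time interval, is at most
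$$C\sum_{n\ge N}\int|x|^{2s+2}\,d\rho_n\le CN^{-s}.$$
Pinsker's inequality and (4.5) give $\Delta_N=O(N^{-s/2})$.

Now let $\beta>(s+1)/2$, and take $r$ so small that Lemma 5.1(b) holds with some $\beta_1>(s+1)/2$. Consider the process started from $X_1$, and let $w_n$ be the Wasserstein distance of order one between $\rho_n$ and $\nu_n$. Compare $\rho_nT_n$, $\rho_n\tilde T_n$, $\nu_n\tilde T_n$ and $\nu_{n+1}$ in turn, using the Schwarz inequality for the last pair. For large $n$ this gives
$$w_{n+1}\le\frac1n\int|d|\,d\rho_n+\Big(1-\frac{\beta_1}n\Big)w_n+C\|\nu_n\tilde T_n-\nu_{n+1}\|^{1/2}.$$
By Lemma 2.2, (4.5) and (2.3), $w_n=O(n^{-(s+1)/2})$.

To pass to total variation at time $m$, let $N=\lfloor m/2\rfloor$. Take $\xi_N$ and $\tilde\xi_N$ with laws $\rho_N$ and $\nu_N$ and with $E|\xi_N-\tilde\xi_N|=w_N$. Condition on their values $x$ and $y$, and let them evolve by $T_n$ and $\tilde T_n$ respectively. Put
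$$e_n=(x-y)\frac{m-n}{m-N},\qquad\zeta_n=\tilde\xi_n+e_n,\qquad N\le n\le m.$$
Then $\zeta_N=\xi_N$ and $\zeta_m=\tilde\xi_m$. Given $\zeta_n=z$, the variable $(n+1)\zeta_{n+1}-nz$ has law $\tilde K_e(\cdot;z-e_n)$, where $e=(n+1)e_{n+1}-ne_n$ satisfies $|e|\le3|x-y|$. By Lemma 5.1(a), the relative entropy of the path $(\xi_n)$ with respect to the path $(\zeta_n)$ is at most
$$Cm(x-y)^2+C\sum_{n=N}^{m-1}E\big(|\xi_n|^{2s+2}\mid\xi_N=x\big).$$
Apply Pinsker's inequality, average over $(x,y)$, and use Jensen's inequality and Lemma 2.2. The laws of $\xi_m$ and $\tilde\xi_m$ are then within $C\sqrt m\,w_N+CN^{-s/2}=O(m^{-s/2})$ in total variation. The first is $\rho_m$, and the second is exponentially close to $\nu_m$ by (4.5). ∎

The proof of the converse uses test functions with vanishing moments, a standard device in the study of pointwise regularity [9].

*Proof of Theorem 5.2.* Let $N$ be large, start the process from $\rho_N=\nu_N$, and put
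$$\varepsilon=N^{-1/2},\qquad\tau_n=(n+1)/N,\qquad\eta=\varepsilon^2\Delta_N+\varepsilon^{J+1}.$$
For now, let $\psi$ be any test function, and let $\theta$ be a test function supported in $(1,2)$. Constants may depend on both. Define
$$g_n(x)=\theta(\tau_n)\,\tau_n^J\,(N/n)^{1/2}\,\psi(u)\,e^{\tau_nu^2/2},\qquad u=x/\varepsilon.$$
The sum $\sum_{n\ge N}\int(T_ng_n-g_{n-1})\,d\rho_n$ telescopes to zero and has $O(N)$ nonzero terms.

Each integrand is $O(\varepsilon^2)$, uniformly in $x$. For $|x|\le1$ this follows from Taylor's theorem, because $g_n-g_{n-1}=O(\varepsilon^2)$, $g_n^{(j)}=O(\varepsilon^{-j})$, and $\mu=O(\varepsilon)$ on the support of $g_n$. For $|x|>1$, a step into that support requires an error of size at least $cN$, which is exponentially unlikely by (1.4). Consequently
$$\sum_{n\ge N}\int(T_ng_n-g_{n-1})\,d\nu_n=O(\Delta_N). \tag{5.2}$$

For the linear normal family the left side of (5.2) is zero. Subtract this identity from (5.2), and expand $g_n(x-Y/(n+1))$ to order $J$ under both families. The remainders total $O(\varepsilon^{J-1})$. Write
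$$A_j(u)=\frac{(-\varepsilon)^j}{j!}\,e^{x^2/2}\Big[\int y^j\,G(dy;x)-E(x+Z)^j\Big],\qquad x=\varepsilon u,$$
$$\Pi(\tau)=\sum_{j=1}^J\tau^{J-j}\int A_j(u)\,\Big(\frac d{du}+\tau u\Big)^j\psi(u)\,du.$$
The result of the expansion is
$$\frac1N\sum_n\theta(\tau_n)\,\Pi(\tau_n)=O(\eta). \tag{5.3}$$

Now $\Pi$ is a polynomial in $\tau$ of degree at most $J$. Apply (5.3) with $\theta_0,\dots,\theta_J$ satisfying $\int\theta_i(\tau)\tau^k\,d\tau=1_{\{i=k\}}$ for $0\le k\le J$. The matrix of the corresponding Riemann sums tends to the identity. Hence, for each $\psi$, every coefficient of $\Pi$ is $O(\eta)$. The coefficient of $\tau^{J-i}$ gives
$$\int A_i\,\psi^{(i)}\,du+\sum_{j>i}\int A_j\,D_{ij}\psi\,du=O(\eta),\qquad1\le i\le J, \tag{5.4}$$
where the $D_{ij}$ are fixed differential operators with polynomial coefficients.

Given $k$, every test function with sufficiently many vanishing moments can be written as $\psi^{(i)}$, where $\psi$ is a test function and the first $k$ moments of each $D_{ij}\psi$ vanish. Downward induction on $i$ in (5.4) therefore yields an integer $L_0$, depending only on $J$, such that $\int A_j\psi\,du=O(\eta)$ for all $j$ whenever the moments of $\psi$ of order less than $L_0$ vanish. Choose test functions $\psi_k$ dual to the monomials $u^k$, $0\le k<L_0$, and put
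$$Q_j(u)=\sum_{k<L_0}u^k\int A_j(v)\psi_k(v)\,dv.$$
Then, for every test function $\psi$,
$$\int(A_j-Q_j)\,\psi\,du=O(\eta). \tag{5.5}$$

We next show that the even part of $Q_1$ is negligible. Fix $\tau>0$, and take $\psi=fe^{-\tau u^2/2}$, with $f$ a test function, in the relation $\Pi(\tau)=O(\eta)$. By (5.5),
$$\sum_{j=1}^J\tau^{-j}\int Q_j\,f^{(j)}\,e^{-\tau u^2/2}\,du=O(\eta). \tag{5.6}$$
After integration by parts, the left side is $\int Sfe^{-\tau u^2/2}du$, where $S$ is a polynomial of bounded degree which does not depend on $f$. Finitely many choices of $f$ show that the coefficients of $S$ are $O(\eta)$. Thus (5.6) holds also for $f(u)=u$, and so $\int Q_1e^{-\tau u^2/2}du=O(\eta)$. Using $L_0$ distinct values of $\tau$, we conclude that the even coefficients of $Q_1$ are $O(\eta)$. By (5.5), $\int A_1\psi\,du=O(\eta)$ whenever $\psi$ is orthogonal to the odd polynomials of degree less than $L_0$.

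Finally, let $L=L_0+2J$, and let $\psi$ be as in the theorem. The last estimate applies to $u^{2k}\psi$ for $0\le k\le J$. Since $\varepsilon b(\varepsilon u)=A_1(u)e^{-\varepsilon^2u^2/2}$, expansion of the exponential gives $\int b(\varepsilon u)\psi(u)\,du=O(\eta/\varepsilon)$. As $\int u\psi(u)\,du=0$, this is (5.1). ∎

We close with the limits of these results. The error distributions constructed here depend on position relative to the root, so they show what the model (1.1) permits but do not give a procedure for an experimenter who does not know the root. The converse theorems concern total variation and the approximating law $N(0,\alpha/n)$; other centerings and weaker distances have not been considered. Lastly, the exponential bound of Theorem 4.1 concerns $\Delta_N$. We do not know whether every $\mu$ covered by its sufficiency part admits a single process for which $\delta_n$ itself is exponentially small.
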